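# A Short Proof of Strong Convergence for a Two-Step Inertial Viscosity Algorithm, with an Application to Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wattanataweekul, Janngam and Suantai proved that their two-step inertial viscosity algorithm converges strongly for a sequence of nonexpansive mappings in a Hilbert space that has a common fixed point and satisfies condition (Z). We give a short, self-contained proof of this theorem under the original hypotheses. Apart from the inertial term, each iteration is a contraction, and we show that these contractions eventually map any given ball about the expected limit into itself. Convergence follows at once. The proof needs no preliminary bound on the iterates, no recursion for their squared errors, and no lemma on non-monotone real sequences. We also recover the application to convex bilevel optimization.

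**Keywords:** viscosity approximation; two-step inertial; nonexpansive mappings; invariant balls; convex bilevel optimization.

**MSC:** 47H09; 90C25; 65K10

## 1. Introduction

A convex bilevel problem selects, among the minimizers of one convex function, the point that is best for a second criterion. In a real Hilbert space $H$, we consider

$$\min_{x\in S_*}\omega(x),\qquad S_*:=\operatorname*{argmin}_{x\in H}\{\psi_1(x)+\psi_2(x)\},\tag{1}$$

where $\omega$ is smooth and strongly convex, $\psi_1$ is smooth and convex, and $\psi_2$ is proper, convex and lower semicontinuous. With suitable step sizes, $S_*$ is the fixed point set of a nonexpansive forward–backward mapping $T$, and a gradient step for $\omega$ is a contraction $F$. Problem (1) can therefore be solved by the viscosity method of Moudafi [1] and Xu [2],

$$x_{n+1}=(1-\gamma_n)Tx_n+\gamma_nF(x_n).$$

Sabach and Shtern [3] developed this approach, and Shehu et al. [4] added inertia to it. For a sequence $\{T_n\}$ of nonexpansive mappings, Jailoka et al. [5] studied the scheme

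$$\begin{cases}z_n=(1-\gamma_n)T_nw_n+\gamma_nF(w_n),\\ x_{n+1}=(1-\beta_n)T_nw_n+\beta_nT_nz_n,\end{cases}\tag{2}$$

where $w_n$ is extrapolated from $x_n$ and $x_{n-1}$. In 2023, Wattanataweekul et al. [6] let $w_n$ depend on $x_{n-2}$ as well and proved strong convergence. Their result is Theorem 1 below.

The proof in [6] follows the usual pattern for such theorems. It first shows that the iterates are bounded. It then derives a recursion

$$a_{n+1}\le(1-t_n)a_n+t_nb_n$$

for the squared error $a_n$, with the inertial cross terms collected in $b_n$. Since $a_n$ need not be monotone, it concludes with a lemma of Saejung and Yotkaew [7], whose hypothesis is checked by a weak compactness argument. For related non-inertial schemes, Aoyama and Toyoda [8] use the lemmas of Maingé [9] and Xu [10] at this last stage. Sulaver [11] recently wrote that stage out as a distinction between two cases. Both of these proofs also begin with boundedness and a squared recursion.

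Our aim is to keep only the weak compactness argument. To do so, we apply it to the mappings instead of the iterates. Write (2) as $x_{n+1}=U_nw_n$, and let $\check p$ be the expected limit. The proof has two steps.

1. Any given ball about $\check p$ is invariant under $U_n$ for all large $n$. This step involves neither the iterates nor the inertia, and boundedness is automatic because we work in a ball.
2. An orbit of $\{U_n\}$ started at $\check p$ at a late time therefore stays in that ball. Since the $U_n$ are contractions, $\{x_n\}$ follows this orbit.

We have not found this use of invariant balls in the literature, but several ingredients are known. The inner product estimate in Step 1 is modeled on the classical one for the implicit scheme of Browder [12] and its viscosity version [2]. Extending a subsequence by a common fixed point in order to apply condition (Z) is a device of Aoyama et al. [13, Lemma 3.6]. The comparison of two orbits in Step 2 is standard; see Suzuki [14], [8, Lemma 4.7] and [11, Proposition 4.6]. Its last lines are the usual proof of a special case of Xu's lemma [10]. Closest in spirit to Step 1 is Barros et al. [15, Lemma 3.1], which examines the indices at which a real sequence crosses a level upwards.

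Section 2 fixes the notation. Section 3 proves the convergence theorem and applies it to (1). Section 4 specializes the result to image recovery, and Section 5 concludes.

## 2. Preliminaries

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. A mapping $T:C\to C$ is *nonexpansive* if it is $1$-Lipschitz, and a *$k$-contraction* if it is $k$-Lipschitz with $k<1$. Its set of fixed points is $\operatorname{Fix}(T)$.

**Definition 1** ([13,16]). Let $T_n:C\to C$ be mappings with $\Gamma:=\bigcap_n\operatorname{Fix}(T_n)\neq\emptyset$. The sequence $\{T_n\}$ satisfies *condition (Z)* if $\Gamma$ contains all weak cluster points of every bounded sequence $\{v_n\}\subset C$ with $v_n-T_nv_n\to0$.

We use the following textbook facts [17]. Every bounded sequence in $H$ has a weak cluster point. If the $T_n$ are nonexpansive, then $\Gamma$ is closed and convex, and the metric projection $P_\Gamma$ is nonexpansive. Hence, for a contraction $F:C\to C$, there is a unique point $\check p=P_\Gamma F(\check p)$. It is the point of $\Gamma$ characterized by

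$$\langle F(\check p)-\check p,\;q-\check p\rangle\le0\qquad\text{for all }q\in\Gamma.\tag{3}$$

Finally, expanding the inner products gives, for $a,b\in H$ and $\beta\in[0,1]$,

$$\|(1-\beta)a+\beta b\|^2=(1-\beta)\|a\|^2+\beta\|b\|^2-\beta(1-\beta)\|a-b\|^2.\tag{4}$$

## 3. Main Results

In this section, $F:C\to C$ is a $k$-contraction with $0<k<1$. The mappings $T_n:C\to C$ are nonexpansive, have a nonempty set $\Gamma$ of common fixed points, and satisfy condition (Z).

**Algorithm 1** (MTIVA, [6]). Choose $\beta_n,\gamma_n\in[0,1]$, $\tau_n\ge0$, bounded positive sequences $\{\mu_n\}$ and $\{\rho_n\}$, and points $x_{-1},x_0,x_1\in H$. For $n\ge1$, set

$$\vartheta_n=\min\Big\{\mu_n,\frac{\tau_n}{\|x_n-x_{n-1}\|}\Big\},\qquad \delta_n=\max\Big\{-\rho_n,\frac{-\tau_n}{\|x_{n-1}-x_{n-2}\|}\Big\},$$

with $\vartheta_n=\mu_n$ or $\delta_n=-\rho_n$ when the corresponding denominator vanishes. Put

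$$w_n=x_n+\vartheta_n(x_n-x_{n-1})+\delta_n(x_{n-1}-x_{n-2}),$$

and compute $z_n$ and $x_{n+1}$ from (2).

Here, as in [6], the algorithm generates a sequence only if every $w_n$ lies in the domain $C$ of the mappings. This is automatic when $C=H$.

**Theorem 1** ([6, Theorem 1]). *Let $\{x_n\}$ be generated by Algorithm 1, and assume:*

- **(C1)** $\tau_n/\gamma_n\to0$;
- **(C2)** $0<\epsilon_1\le\beta_n\le\epsilon_2<1$ *for some constants* $\epsilon_1,\epsilon_2$;
- **(C3)** $0<\gamma_n<1$, $\gamma_n\to0$ *and* $\sum_n\gamma_n=\infty$.

*Then $\{x_n\}$ converges strongly to $\check p=P_\Gamma F(\check p)$.*

**Proof.** The algorithm and the hypotheses are invariant under translation, so we may assume $\check p=0$. Then $T_n0=0$ for all $n$. Define self-mappings of $C$ by

$$V_n=(1-\gamma_n)T_n+\gamma_nF,\qquad U_n=(1-\beta_n)T_n+\beta_nT_nV_n.$$

By the triangle inequality, $V_n$ is $(1-(1-k)\gamma_n)$-Lipschitz. Hence $U_n$ is $(1-t_n)$-Lipschitz, where $t_n:=(1-k)\beta_n\gamma_n\in(0,1)$. The algorithm gives

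$$x_{n+1}=U_nw_n,\qquad\|w_n-x_n\|\le2\tau_n.$$

Fix $r>0$ and let $B=\{u\in C:\|u\|\le r\}$.

*Step 1: $U_n(B)\subset B$ for all large $n$.*

Suppose not. Then, for all $n$ in an infinite set $J$, there is $u_n\in B$ with $\|U_nu_n\|>r$. Limits in this step are taken along $J$. Put $y_n=T_nu_n$ and $v_n=V_nu_n$. Then $\|y_n\|\le r$, and

$$v_n-y_n=\gamma_n(F(u_n)-y_n)\to0$$

because $F$ is bounded on $B$. By (4) and $\|T_nv_n\|\le\|v_n\|$,

$$r^2<\|U_nu_n\|^2\le(1-\beta_n)r^2+\beta_n\|v_n\|^2-\beta_n(1-\beta_n)\|y_n-T_nv_n\|^2,$$

that is,

$$(1-\beta_n)\|y_n-T_nv_n\|^2<\|v_n\|^2-r^2.\tag{5}$$

Thus $r<\|v_n\|\le r+\|v_n-y_n\|$, so $\|v_n\|\to r$. Now (5) and (C2) give $y_n-T_nv_n\to0$, and hence $v_n-T_nv_n\to0$. Let $q$ be a weak cluster point of $\{v_n\}_{n\in J}$. Condition (Z), applied to this sequence extended by $0$ outside $J$, shows that $q\in\Gamma$.

On the other hand, $V_n0=\gamma_nF(0)$ and $\|u_n\|\le r<\|v_n\|$. Therefore

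$$\|v_n\|^2-\gamma_n\langle F(0),v_n\rangle=\langle V_nu_n-V_n0,\,v_n\rangle\le(1-(1-k)\gamma_n)\|v_n\|^2,$$

so $\langle F(0),v_n\rangle\ge(1-k)r^2$ for $n\in J$. It follows that $\langle F(0),q\rangle>0$, which contradicts (3).

*Step 2: $\limsup_n\|x_n\|\le2r$.*

By (C1)–(C3), we have $\tau_n/t_n\to0$ and $\sum_nt_n=\infty$. Choose $N$ such that $U_n(B)\subset B$ and $2\tau_n\le rt_n$ for all $n\ge N$. Define $p_N=0$ and $p_{n+1}=U_np_n$, so that $p_n\in B$ for all $n\ge N$. The distances $d_n=\|x_n-p_n\|$ satisfy

$$d_{n+1}\le(1-t_n)\|w_n-p_n\|\le(1-t_n)d_n+rt_n.$$

Subtracting $r$ and iterating, we obtain

$$d_{n+1}-r\le(d_N-r)\prod_{j=N}^{n}(1-t_j).$$

The product is at most $\exp(-\sum_{j=N}^nt_j)$, so it tends to $0$. Since $\|x_n\|\le d_n+r$, Step 2 follows.

As $r>0$ was arbitrary, $x_n\to0$. $\square$

The proof uses less than (C1)–(C3), and it does not depend on the form of the inertial term.

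**Corollary 1.** *Let $\beta_n,\gamma_n\in(0,1)$ and $x_1\in H$. Let $\{x_n\}$ satisfy (2) with arbitrary points $w_n\in C$. If*

$$\frac{\gamma_n}{1-\beta_n}\to0,\qquad\sum_n\beta_n\gamma_n=\infty,\qquad\frac{\|w_n-x_n\|}{\beta_n\gamma_n}\to0,$$

*then $x_n\to\check p$.*

**Proof.** The first condition implies $\gamma_n\to0$. In Step 1 we have $\|v_n-y_n\|=O(\gamma_n)$, so the right side of (5) is $O(\gamma_n)$. Dividing (5) by $1-\beta_n$ again gives $y_n-T_nv_n\to0$, and the rest of Step 1 is unchanged. Step 2 holds with $\|w_n-x_n\|$ in place of $2\tau_n$. $\square$

**Remark 1.** In Corollary 1, it is not enough for $\gamma_n/(1-\beta_n)$ to be bounded, even if $\gamma_n\to0$. Take $C=H=\mathbb R$, $T_n=-I$, $F\equiv1$, $\gamma_n=1/(n+1)$ and $\beta_n=1/(1+\gamma_n)$. Then

$$U_nx=\frac{(1-2\gamma_n)x-\gamma_n}{1+\gamma_n}.$$

The constant sequence $x_n=w_n=-1/3$ satisfies (2), whereas $\Gamma=\{0\}$.

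We now turn to problem (1), under the following assumptions.

- **(A1)** $\psi_1:H\to\mathbb R$ is convex and differentiable with $L_{\psi_1}$-Lipschitz gradient, $\psi_2:H\to(-\infty,\infty]$ is proper, convex and lower semicontinuous, and $S_*\ne\emptyset$.
- **(A2)** $\omega:H\to\mathbb R$ is $\sigma$-strongly convex and differentiable with $L_\omega$-Lipschitz gradient, where $\sigma>0$, and $0<s<2/(L_\omega+\sigma)$.

**Algorithm 2** (TIFB-BiGM, [6]). Choose $c_n\in(0,2/L_{\psi_1})$ with $\inf_nc_n>0$, and run Algorithm 1 with

$$C=H,\qquad T_n=\operatorname{prox}_{c_n\psi_2}(I-c_n\nabla\psi_1),\qquad F=I-s\nabla\omega.$$

This includes the step sizes of [6], where $c_n\to c\in(0,2/L_{\psi_1})$. We need three more standard facts from [17].

- The mapping $\operatorname{prox}_{c\psi_2}=(I+c\,\partial\psi_2)^{-1}$ is nonexpansive for $c>0$.
- $\operatorname{Fix}(T_n)=S_*$ for every $n$.
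- If $f$ is convex with $L$-Lipschitz gradient, then $\|\nabla f(u)-\nabla f(v)\|^2\le L\langle\nabla f(u)-\nabla f(v),u-v\rangle$ (the Baillon–Haddad theorem).

**Theorem 2** (cf. [6, Theorem 2]). *Under (A1), (A2) and (C1)–(C3), the sequence generated by Algorithm 2 converges strongly to the unique solution of (1).*

**Proof.** For $f$ as above and $c>0$, the Baillon–Haddad theorem gives

$$\|(I-c\nabla f)u-(I-c\nabla f)v\|^2\le\|u-v\|^2-c(2-cL)\langle\nabla f(u)-\nabla f(v),u-v\rangle.$$

Taking $f=\psi_1$ shows that $T_n$ is nonexpansive. Taking $f=\omega$, for which the last inner product is at least $\sigma\|u-v\|^2$, shows that $F$ is a contraction.

To check (Z), let $\{v_n\}$ be bounded with $v_n-y_n\to0$, where $y_n=T_nv_n$. Put $\psi=\psi_1+\psi_2$. By the definition of $T_n$,

$$g_n:=\frac{v_n-y_n}{c_n}+\nabla\psi_1(y_n)-\nabla\psi_1(v_n)\in\partial\psi(y_n),$$

and $g_n\to0$. For $x\in S_*$, we get

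$$\psi(y_n)\le\psi(x)+\langle g_n,y_n-x\rangle\to\min\psi.$$

The sequences $\{v_n\}$ and $\{y_n\}$ have the same weak cluster points, and $\psi$ is weakly lower semicontinuous. Hence these points lie in $S_*$.

Theorem 1 now gives $x_n\to\check p\in S_*$, and (3) becomes $\langle\nabla\omega(\check p),x-\check p\rangle\ge0$ for all $x\in S_*$. By strong convexity, $\check p$ is the unique minimizer of $\omega$ on $S_*$. $\square$

## 4. Application to Image Recovery

Let $v$ be an observed image, $A\ne0$ a blurring matrix, $W$ an injective linear transform and $\zeta>0$. The deblurring model of [6] is problem (1) in a Euclidean space with

$$\psi_1(x)=\|v-Ax\|_2^2,\qquad\psi_2(x)=\zeta\|Wx\|_1,\qquad\omega(x)=\tfrac12\|x\|_2^2.$$

The inner objective is continuous and coercive, so $S_*\neq\emptyset$. We may take $L_{\psi_1}=2\|A\|^2$ and $\sigma=L_\omega=1$. The parameters

$$\beta_n=\frac{0.99n}{n+1},\qquad\gamma_n=\frac1{50n},\qquad\tau_n=\frac K{n^2},\qquad c_n=\frac1{L_{\psi_1}},\qquad s=0.01$$

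satisfy the hypotheses of Theorem 2 for every constant $K>0$. The iterates therefore converge to the minimizer of $\psi_1+\psi_2$ of least norm. The algorithm is unchanged, so we refer to [6] for numerical experiments with parameters of this form.

## 5. Conclusions

Under condition (Z) and (C1)–(C3), strong convergence of the two-step inertial viscosity algorithm follows from two properties of its iteration mappings. They are contractions with $\sum_nt_n=\infty$, and they eventually preserve each ball about the limit. Inertia enters only through the bound $\|w_n-x_n\|\le2\tau_n$, so the proof applies to any number of inertial steps with a bound of this order. The argument gives no rate of convergence. A rate would follow from an estimate of the index from which a ball of radius $r$ is invariant, and obtaining one from a quantitative form of condition (Z) is a natural next question.
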